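# Optimizing Watermarks for Every Excerpt: The Perplexity Frontier and the Value of Memory in an I.I.D. Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The OPT watermark of Wouters (2024) optimizes the trade-off between detection power and log-perplexity over a class of memoryless green-red watermarks. We determine how far it can be improved when the watermark may remember its own output. The detector receives an excerpt of $T$ tokens from an arbitrarily long text and requires $\rho T$ of them to be green. We assume i.i.d. next-token distributions and green lists, no lookahead, and that the cost curve $c$ of OPT has positive, continuous curvature at $\rho$. Without memory, certain detection requires every token to be green. With memory, its optimal cost is $c(\rho)+(K+o(1))T^{-2/3}$ as $T\to\infty$, for an explicit constant $K$. Any memory of $\omega(T^{1/3})$ bits attains this value. With $o(T^{1/3})$ bits the best constant is $3^{1/3}K$, and a single counter attains it. The Pareto frontier is obtained to the same accuracy at every level of power.

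## 1. Introduction

A green-red watermark for a large language model (LLM) favors a pseudo-random green list of tokens at each position (Kirchenbauer et al., 2023). A detector counts the green tokens among $T$ consecutive tokens, and attributes the text to the LLM if it finds at least $n^*$. Favoring green tokens more strongly makes this test more powerful, but eventually damages the text.

Wouters (2024) calls this the *test-text trade-off* and solves it for a large class of watermarks, with damage measured by log-perplexity. The solution, OPT, forces a green token whenever the expected damage is below a fixed threshold. Every watermark in that class applies the same rule at every position, whatever it has produced so far. The paper ends by suggesting that the rule could instead respond to the number of green tokens already generated.

If the generator knows which $T$ tokens will be tested, this suggestion leads to a familiar online selection problem (see Section 5). A user, however, can copy any passage from a long output. Each token then belongs to $T$ overlapping tests, and a surplus of green tokens stops helping once it slides out of the window. This raises two questions. How much perplexity can memory save? And is the number of green tokens the right thing to remember?

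**Our contribution.** We answer both questions in an i.i.d. model in which the assumptions used to derive OPT hold exactly. The watermark has no lookahead, the cost curve of OPT is smooth and strictly curved, and we let first the text length and then $T$ tend to infinity.

- We find the Pareto frontier of power against log-perplexity, over all history-dependent shift functions, up to $o(T^{-2/3})$.
- We show that counting is not optimal. A watermark that knows its exact green count and $o(T^{1/3})$ further bits pays a second-order cost at least $3^{1/3}\approx1.44$ times the optimum.
- We construct watermarks that match both bounds, and thereby locate the memory threshold at order $T^{1/3}$ bits.

## 2. Watermarks with Memory

We use the notation of Wouters (2024). At position $t$ the LLM has next-token distribution $p_t$. The green list is $\mathcal G_t$, and its probability is $\Gamma_t\in(0,1)$. A watermark chooses a shift $\Delta_t\in[0,1-\Gamma_t]$. It outputs a green token with probability $\Gamma_t+\Delta_t$, keeping the relative probabilities within each color. This raises the expected surprisal of the token by $\Delta_tB_t$, where

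$$B_t=\mathrm E_{V\sim p_t}[-\log p_t(V)\mid V\in\mathcal G_t]-\mathrm E_{V\sim p_t}[-\log p_t(V)\mid V\notin\mathcal G_t].$$

In the original class, $\Delta_t$ is a fixed function of $(p_t,\mathcal G_t)$. A *watermark with $b$ bits of memory* may also use the position $t$, the number of green tokens so far, a state in $\{0,1\}^b$, and fresh random coins. After each token it updates the state from these inputs and the token. The case $b=\infty$ allows arbitrary dependence on the past. Computation is unrestricted, but future pairs $(p_s,\mathcal G_s)$ are not visible.

**Assumption 1.** Each pair $(p_t,\mathcal G_t)$ is independent of everything before position $t$. All pairs have the same law, and $\mathrm E|B_t|<\infty$.

Let $S_t$ be the number of green tokens among the first $t$. We measure text quality and test quality by

$$\Delta\!\log\mathrm{PPL}=\limsup_{M\to\infty}\frac1M\sum_{t=1}^M\mathrm E[\Delta_tB_t],\qquad 
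\mathrm{Pow}=\liminf_{M\to\infty}\frac1M\sum_{t=1}^M\mathrm P[S_{t+T}-S_t\ge n^*].$$

Under Assumption 1 the first quantity is exactly the change in expected log-perplexity. The second is the power of the test on a uniformly placed excerpt. For memoryless watermarks these are the objectives of Wouters (2024).

### 2.1 The OPT Watermark

The least cost of making one token green with probability at least $q$ is

$$c(q)=\min\big\{\mathrm E[\Delta B]:\ 0\le\Delta\le1-\Gamma,\ \mathrm E[\Gamma+\Delta]\ge q\big\},\qquad q\in[0,1].$$

Wouters (2024) shows that OPT attains this minimum. It takes $\Delta=1-\Gamma$ when $B$ is below a nonnegative threshold and $\Delta=0$ when $B$ is above it, with ties randomized if necessary. The function $c$ is convex and nondecreasing. It equals its minimum $c_0$ on $[0,q_0]$, where $q_0$ is the green rate at threshold zero.

Write $\rho=n^*/T$.

**Assumption 2.** As $T\to\infty$, the ratio $\rho$ converges to a point of $(q_0,1)$. Near that point $c$ is twice continuously differentiable, with $c''>0$.

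For a limit below $q_0$ there is asymptotically no trade-off, since OPT at threshold zero has minimal cost and power tending to one. We put

$$\beta=c'(\rho),\qquad\sigma^2=\rho(1-\rho),\qquad\kappa=\sigma^2c''(\rho).$$

All three have positive limits, and $\beta$ is the threshold at which OPT has green rate $\rho$.

A memoryless watermark produces i.i.d. colors. By the central limit theorem, its least cost at a fixed power $\Pi\in(0,1)$ is

$$c(\rho)+\beta\sigma\,\Phi^{-1}(\Pi)\,T^{-1/2}+o(T^{-1/2}),\tag{1}$$

where $\Phi$ is the standard normal distribution function. Power one requires the hard watermark, which makes every token green and costs $c(1)$.

## 3. Optimizing Watermarks with Memory

Let $C_b(\Pi)$ be the infimum of $\Delta\!\log\mathrm{PPL}$ over watermarks with $b=b(T)$ bits of memory and $\mathrm{Pow}\ge\Pi$. Define

$$K=\tfrac12\big(3\pi\,\rho(1-\rho)\,c'(\rho)\big)^{2/3}\,c''(\rho)^{1/3}.$$

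**Theorem 1.** *Under Assumptions 1 and 2, as $T\to\infty$ and uniformly in $\Pi\in[0,1]$,*

$$C_b(\Pi)=(1-\Pi)\,c_0+\Pi\,\big(c(\rho)+K_*T^{-2/3}\big)+o(T^{-2/3}),\tag{2}$$

*where*

$$K_*=\begin{cases}K&\text{if } b/T^{1/3}\to\infty\text{, including } b=\infty,\\[2pt] 3^{1/3}K&\text{if } \log_2T\le b=o(T^{1/3}).\end{cases}$$

*The lower bound with $3^{1/3}K$ holds for every $b=o(T^{1/3})$, including $b=0$. For $\Pi=1$, the upper bounds are attained by watermarks for which every excerpt passes the test with certainty.*

The appendices give an intuitive argument and then a formal proof.

At fixed $\Pi<1$, the first-order gain of (2) over (1) has a simple source: one tosses a coin and watermarks only a fraction $\Pi$ of the texts. The theorem shows that nothing better is possible, even at second order. The main case is $\Pi=1$. There, memory lowers the cost from $c(1)$ to a value that, for large $T$, is below the cost of OPT at any fixed power above $1/2$.

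### 3.1 A Watermark with One Counter

Both constructions use OPT as a subroutine. A controller requests a probability $q\in[0,1]$, and we run OPT with green rate $\max(q,q_0)$. If the token is green, it is *credited* with probability $q/\max(q,q_0)$. The token is therefore credited with probability $q$, at expected cost $c(q)$. The controller sees only which tokens were credited.

Fix an integer $a\ge2$ with $n^*+a<T$. Put $\rho'=(n^*+a)/T$ and $k=\pi/a$. Let $\mathsf s(u)=\sin(ku)$ for $0<u<a$, and $\mathsf s(u)=0$ otherwise. The counter is

$$U_t=\tfrac a2+(\text{number of credited tokens up to }t)-\rho't.$$

The SINE watermark requests the probability $q$ with odds

$$\frac q{1-q}=\frac{\sin(k\rho')}{\sin(k(1-\rho'))}\cdot\frac{\mathsf s(U_t+1-\rho')}{\mathsf s(U_t-\rho')},\tag{3}$$

where a zero denominator means $q=1$. The counter never leaves $(0,a)$, so every excerpt contains more than $\rho'T-a=n^*$ green tokens. The choice $a\sim(\pi^2\kappa\sigma^2T/\beta)^{1/3}$ attains the constant $3^{1/3}K$.

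### 3.2 A Watermark that Remembers the Previous Window

SINE does not know when the green tokens in the current window will expire, so it must always prepare for the worst case. The BUNDLE watermark of Appendix C.3 stores a coarse record of this information, using a bounded number of bits for every $T^{2/3}$ tokens.

It plans $m$ consecutive stretches of $T$ tokens together. Its constant tends to $K$ as $m$ grows and the record is refined. For fixed $m$, its requests can be computed by dynamic programming in $T^{O(m)}$ arithmetic operations. It serves to show that the bound is sharp, and we do not claim that it is practical.

For both constructions, a request $q=1$ invokes the hard watermark and a request $q=0$ is never credited. The guarantee that every excerpt passes therefore holds for any LLM and any key, provided $\Gamma_t>0$. The assumptions are needed only to evaluate the cost.

## 4. An Example

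Assumption 2 holds when the measure $\mathrm E[(1-\Gamma)\mathbf 1\{B\in\cdot\}]$ has a positive continuous density near the limiting threshold, and that threshold is positive. The curvature $c''$ is then the reciprocal of this density.

For a concrete case, take two tokens, one of them green, with $\Gamma_t$ uniform on $(0,1)$. Then $B=\log((1-\Gamma)/\Gamma)$, and OPT forces green when $\Gamma\ge x$ for some $x\le1/2$. This gives

$$q=1-x+\tfrac12x^2,\qquad c'(q)=\log\frac{1-x}x,\qquad c''(q)=\frac1{x(1-x)^2}.$$

At $x=1/4$ we have $\rho=25/32$ and $K=2(\pi\sigma^2\log3)^{2/3}\approx1.41$. The leading terms of the excess cost are as follows.

| Watermark | Power | Cost above $c(\rho)$ |
|---|---|---|
| OPT | $0.99$ | $1.06\,T^{-1/2}$ |
| OPT (hard) | $1$ | a positive constant |
| Best with $o(T^{1/3})$ bits | $1$ | $2.03\,T^{-2/3}$ |
| Best with unlimited memory | $1$ | $1.41\,T^{-2/3}$ |

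## 5. Related Work

One line of work optimizes the rule for a single token. Gloaguen et al. (2026) extend the approach of Wouters (2024) to arbitrary changes of the next-token distribution and to several quality constraints. They list the restriction to the token level as a limitation. Our proofs use only the curve $c$, so they also apply to the curve of such a larger class whenever it is finite, convex and satisfies Assumption 2.

A second line adapts the watermark to the text. Cai et al. (2024) adjust the green-list bias online, and prove asymptotic Pareto optimality for Kullback–Leibler distortion against the average green probability. Takezawa et al. (2023) use beam search to guarantee that the complete text passes the test. Their linear-time variant confines the green count to a band, as SINE does. Giboulot and Furon (2024) choose among several drafts of each chunk. For one known window, filling a quota at least cost is closely related to the online knapsack and multi-secretary problems, which have logarithmic total regret for continuous values (Lueker, 1998; Bray, 2019).

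A third line concerns detection from part of a text, through windowed tests (Kirchenbauer et al., 2024) or substring-complete schemes (Christ et al., 2024). To our knowledge, none of these works determines the least distortion needed to pass all overlapping tests, or how it depends on memory.

Several of our tools are classical. Folding a sliding-window condition into non-crossing paths goes back to Shepp (1971) and Naus (1974), who build on Karlin and McGregor (1959). The entropy cost of non-crossing paths and its free-fermion description appear in de Gennes (1968) and Fisher (1984). The cost of confining one path to a band is due to Mogulskii (1974). Lemma 1 adapts the logarithmic transformation of Fleming (1978) to a cost that is only locally quadratic.

## 6. Conclusion and Discussion

Under Assumptions 1 and 2, Theorem 1 settles to second order how much OPT can gain from knowledge of its past. Tracking a count, as Wouters (2024) suggested, gives the correct first-order cost and the correct exponent. To reach the best constant, the watermark must also remember where its green tokens are.

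The result has several limitations. Real texts violate Assumption 1, as the positive correlations measured by Wouters (2024) show. The theorem is asymptotic, concerns texts much longer than the excerpt, and corresponds to false-positive rates that are exponentially small in $T$. We report no experiments. The effect of lookahead remains open, as does the constant when $b$ is a fixed multiple of $T^{1/3}$.

## A. The optimization problem

### A.1 Intuitive argument

This subsection is a guide and is not part of the proof. Cut the text into rows of $T$ tokens and draw the cumulative green count along each row, lowering each successive row by $n^*$. The gap between two consecutive rows is the surplus of an excerpt. All excerpts pass precisely when the rows do not cross.

An average gap $a$ requires $a/T$ extra green tokens per position, at cost $\beta a/T$. Keeping the rows apart requires the green probability to vary, which costs about $\kappa$ per nat of relative entropy.

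A row that knows nothing about its predecessor must stay in its own lane of width $a$. This takes $\pi^2\sigma^2/(2a^2)$ nats per token. Rows that can follow each other's fluctuations need only a third of that. The two constants then come from the identity

$$\min_{a>0}\Big\{\nu\,\frac{\pi^2\kappa\sigma^2}{6a^2}+\frac{\beta a}T\Big\}=\nu^{1/3}K\,T^{-2/3},\tag{4}$$

with $\nu=3$ and $\nu=1$.

### A.2 Notation for the formal proof

A *color process* is a sequence $Y_t\in\{0,1\}$ adapted to a filtration $(\mathcal F_t)$. Put

$$q_t=\mathrm P[Y_t=1\mid\mathcal F_{t-1}],\qquad S_t=\sum_{s\le t}Y_s,\qquad X_t=S_t-S_{t-T}-n^*\quad(t\ge T).$$

The surplus $X_t$ changes by at most one per step. A time with $X_t<0$ is a *miss*.

The process has *small memory* if there is an adapted state $\omega_t\in\{0,1\}^b$, with $b=o(T^{1/3})$, such that $(S_t,\omega_t)$ is a possibly time-inhomogeneous Markov chain with respect to $(\mathcal F_t)$. We set $K_*=3^{1/3}K$ for such processes and $K_*=K$ for arbitrary ones.

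A watermark defines a color process, with $\mathcal F_t$ recording everything up to token $t$. Assumption 1 gives $\mathrm E[\Delta_tB_t\mid\mathcal F_{t-1}]\ge c(q_t)$. It also gives the Markov property when the watermark has $b$ bits.

For a bounded sequence of random variables $A_t$, let $\langle A_t\rangle$ be a fixed Banach limit of the Cesàro means of $\mathrm EA_t$. This average is linear, monotone and shift invariant. It lies between the lower and upper limits of the Cesàro means.

Call a sequence of functions $d=d_T:[0,1]\to[0,\infty)$ *admissible* if, for every $\eta>0$, there are $\varepsilon_0,d_0>0$ such that for all large $T$,

$$d(q)\ge(1-\eta)\frac{\kappa(q-\rho)^2}{2\sigma^2}\ \ \text{if }|q-\rho|\le\varepsilon_0,\qquad d(q)\ge d_0\ \ \text{otherwise}.$$

By Taylor's theorem and convexity, the following function is admissible:

$$d_c(q)=c(q)-c(\rho)-\beta(q-\rho).$$

Finally, define $(Qg)(x)=(1-\rho)g(x)+\rho g(x-1)$ and $\nabla g(x)=g(x+1)-g(x)$ on $\ell^2(\mathbb Z)$. Then

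$$\|Qg\|^2=\|Q^*g\|^2=\|g\|^2-\sigma^2\|\nabla g\|^2.\tag{5}$$

On functions supported on $R-1$ consecutive integers, the quadratic form $\|\nabla g\|^2$ has eigenvalues

$$4\sin^2\frac{\pi k}{2R},\qquad k=1,\dots,R-1.\tag{6}$$

## B. Formal proof of the lower bound

### B.1 From entropy to perplexity

Let $\mathrm E_\rho$ denote expectation for i.i.d. Bernoulli($\rho$) bits.

**Lemma 1.** *Let $d$ be admissible and $\eta\in(0,1)$. There is $\varepsilon>0$ such that the following holds for all large $T$. Suppose $\Psi:\{0,1\}^M\to\mathbb R$ changes by at most $\varepsilon$ when one bit is flipped, and put $F=-\log\mathrm E_\rho e^{-\Psi}$. Then, for every color process and every $x>0$,*

$$\mathrm P\Big[\sum_{s=1}^Md(q_s)<(1-\eta)^2\kappa\,\big(F-\Psi(Y)-x\big)\Big]\le e^{-\eta\sigma^2x}.$$

*Proof.* Let $V_s$ be minus the logarithm of the $\mathrm E_\rho$-average of $e^{-\Psi}$ with the first $s$ bits fixed to $Y_1,\dots,Y_s$. Then $V_0=F$ and $V_M=\Psi(Y)$.

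Let $\delta$ be the value of $V_s$ when $Y_s=1$ minus its value when $Y_s=0$. This is $\mathcal F_{s-1}$-measurable, $|\delta|\le\varepsilon$, and

$$V_s-V_{s-1}=\delta(Y_s-\rho)+\log\mathrm E_\rho e^{-\delta(Y-\rho)}.$$

For small $\varepsilon$, the last term is at least $(1-\eta/2)\sigma^2\delta^2/2$. Put $\lambda=\eta\sigma^2$. Hoeffding's lemma gives

$$\frac1\lambda\log\mathrm E\big[e^{-\lambda(V_s-V_{s-1})}\mid\mathcal F_{s-1}\big]
\le-\delta(q_s-\rho)-(1-\eta)\frac{\sigma^2\delta^2}2
\le\min\Big\{\frac{(q_s-\rho)^2}{2(1-\eta)\sigma^2},\ \varepsilon\Big\}.$$

If $\varepsilon\le d_0/\kappa$, admissibility bounds the right side by $d(q_s)/((1-\eta)^2\kappa)$. Hence

$$\exp\Big(-\lambda\Big[V_s-V_0+\sum_{u\le s}\frac{d(q_u)}{(1-\eta)^2\kappa}\Big]\Big)$$

is a supermartingale starting at one. Markov's inequality finishes the proof. ∎

### B.2 The cost of $m$ consecutive rows

Fix an integer $m\ge3$, a constant $\mu>0$ and an admissible $d$. For $t\ge T$, put

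$$Z_t=\sum_{s=t+1}^{t+mT}\Big(d(q_s)+\frac\beta TX_s^++\mu\,\mathbf 1\{X_s<0\}\Big).$$

**Lemma 2.** *Uniformly over color processes and over $t$, almost surely,*

$$\mathrm E\big[\min(Z_t,\sqrt T)\mid\mathcal F_t\big]\ge(1-o(1))\,(m-2)\,K_*\,T^{1/3}.$$

*In the small-memory case, the $o(1)$ may depend on the sequence $b(T)$.*

Throughout the proof we condition on $\mathcal F_t$ and write $Z=Z_t$. We fix $\eta\in(0,1)$ and prove the bound with an extra factor $(1-\eta)^2$, which suffices.

Arrange the next $mT$ bits in $m$ rows and $T$ columns, and put

$$U_j(i)=S_{t+(j-1)T+i}-(j-1)n^*,\qquad X_j(i)=U_{j+1}(i)-U_j(i)=X_{t+jT+i}.$$

Partition the columns into $O(T^{1/6})$ intervals, called *blocks*, each of length at most $J=\lceil T^{5/6}\rceil$.

#### Proof for arbitrary processes

*Step 1: a test function.* Let $\theta=\beta/\kappa$ and

$$\Psi=\frac\theta T\sum_{\text{blocks }I}\ \sum_{j=1}^{m-1}\ \sum_{i\in I}\Big(X_j(i)-\min_{I}X_j\Big)\ \ge0.$$

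The term $\Psi_I$ of block $I$ depends only on the bits in the columns of $I$. Flipping one bit changes $\Psi$ by $O(J/T)=o(1)$.

Since $X_j$ moves by steps of at most one, $X_j(i)-\min_IX_j$ is at most $X_j(i)^+$ plus the number of misses of $X_j$ in $I$. For large $T$ we have $\beta J/T\le\mu$, so

$$Z\ge\sum_sd(q_s)+\kappa\Psi.$$

Apply Lemma 1 with $x=T^{1/6}$. With probability $1-o(1)$,

$$Z\ge(1-\eta)^2\kappa\,(F-T^{1/6}),\qquad F=-\sum_I\log\mathrm E_\rho e^{-\Psi_I}.\tag{7}$$

*Step 2: non-crossing paths.* Within a block, define paths $x_1(i),\dots,x_m(i)$ whose increments are the bits of the respective rows. Start $x_1$ at zero in the first column of the block, and place the others so that

$$x_{j+1}(i)-x_j(i)=1+X_j(i)-\min_IX_j.$$

The vector $x(i)$ stays in $W=\{x\in\mathbb Z^m:x_1<\dots<x_m\}$, and it has at most $J^{m-1}$ possible starting values. Writing $R(x)=x_m-x_1$, we have

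$$\Psi_I=\frac\theta T\sum_{i\in I}\big(R(x(i))-m+1\big).$$

Sum over the starting values, and use Cauchy–Schwarz over the at most $J^m$ endpoints reachable from each. This gives

$$\mathrm E_\rho e^{-\Psi_I}\le T^{O(m)}\,\|A\|^{|I|-1},\qquad A=\mathbf 1_W\,Q^{\otimes m}\,\mathbf 1_W\,e^{-\theta R/T}.\tag{8}$$

*Step 3: the norm of $A$.* On the left of $A$, weaken $\mathbf 1_W$ to the indicator that the inner coordinates $x_2,\dots,x_{m-1}$ are strictly increasing. This indicator commutes with the copies of $Q$ acting on $x_1$ and $x_m$. Those two copies are contractions and can be dropped.

The remaining operator acts separately on each fiber with $(x_1,x_m)$ fixed. Steps of size zero or one cannot reverse a strict order. For increasing inner tuples $x$ and $y$ we therefore have

$$\prod_jQ(y_j,x_j)=\det\big[Q(y_j,x_k)\big].$$

On a fiber with $x_m-x_1=R$, the operator is thus $e^{-\theta R/T}$ times the $(m-2)$-th exterior power of $Q$, with the domain of $Q$ restricted to $R-1$ consecutive sites. The norm of that exterior power is the product of the $m-2$ largest singular values. By (5) and (6),

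$$-\log\|A\|\ge\min_{R\ge m-1}\Big\{\frac{\theta R}T+2\sigma^2\sum_{k=1}^{m-2}\sin^2\frac{\pi k}{2R}\Big\}.$$

The minimum tends to zero, so its minimizer tends to infinity. We may therefore replace each sine by its argument, losing a factor $1-o(1)$. Using $\sum_{k\le m-2}k^2\ge(m-2)^3/3$, and (4) with $\nu=1$ and $a=R/(m-2)$, we get

$$-\kappa\log\|A\|\ge(1-o(1))(m-2)KT^{-2/3}.$$

The prefactors in (8) contribute only $O(T^{1/6}\log T)$ to $F$. Hence $\kappa F\ge(1-o(1))(m-2)KT^{1/3}$, and (7) gives the claim. ∎

#### Proof for processes with small memory

Let $\Omega$ list the count and the state at the end of each of the $m$ rows. It takes at most $N=((T+1)2^b)^m$ values, and $\log N=o(T^{1/3})$. By the Markov property, the paths $U_1,\dots,U_m$ are independent given $\Omega$. Write $\mathrm P^\Omega$ and $\mathrm E^\Omega$ for the conditional law and expectation.

If $\mathrm P^\Omega[Z>\sqrt T]\ge mK_*T^{-1/6}$, the desired bound already holds conditionally on $\Omega$. We therefore consider only values of $\Omega$ with

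$$\mathrm P^\Omega[Z>\sqrt T]<mK_*T^{-1/6}.\tag{9}$$

For these, the expected number of misses is at most $\sqrt T/\mu+mT\cdot mK_*T^{-1/6}=O(T^{5/6})$.

*Step 1: independent rows keep to separate lanes.* Put $\delta=T^{-1/24}$ and define

$$l_j(i)=\min\{x:\mathrm P^\Omega[U_j(i)\le x]\ge\delta\},\qquad r_j(i)=\max\{x:\mathrm P^\Omega[U_j(i)\ge x]\ge\delta\}.$$

The *lane* $[l_j(i),r_j(i)]$ has width $w_j(i)=r_j(i)-l_j(i)\ge0$. The variable $U_j(i)$ lies below it, and above it, with probability less than $\delta$ each.

Call column $i$ *good* if $r_j(i)\le l_{j+1}(i)$ for all $j<m$. By independence, any other column contains a miss with probability at least $\delta^2$. Hence all but $O(T^{11/12})$ columns are good.

Fix a good column. With conditional probability $1-o(1)$ we have $Z\le\sqrt T$, $U_1(i)\le r_1(i)$ and $U_m(i)\ge l_m(i)$. On that event,

$$\sum_{j=1}^{m-1}X_j(i)^+\ge l_m(i)-r_1(i)\ge\sum_{j=2}^{m-1}w_j(i).$$

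Let $\sum'$ denote summation over good columns $i$ and rows $2\le j\le m-1$. We obtain

$$\mathrm E^\Omega\Big[\mathbf 1\{Z\le\sqrt T\}\sum_sX_s^+\Big]\ge(1-o(1))\sum\nolimits'w_j(i).\tag{10}$$

*Step 2: the entropy cost of a lane.* Put $\ell=\lceil T^{1/3}/\log T\rceil$ and $H=T^{-2/3}(\log T)^4$. For a lane of width $w$, define the penalty

$$\varphi(x)=H\min\{1,\ \mathrm{dist}(x,\text{lane})/\ell\}.$$

We claim that, uniformly in $w$,

$$-\log\|e^{-\varphi}Q\|\ge(1-o(1))\frac{\pi^2\sigma^2}{2(w+4\ell)^2}.\tag{11}$$

Take $g=e^{-\varphi}f$, normalized so that $\|g\|=1$. Let $v$ be the norm of the restriction of $g$ to the sites at distance at least $\ell$ from the lane. Let $\zeta$ equal one up to distance $\ell$, vanish from distance $2\ell$, and be linear in between.

Then $\zeta g$ is supported on $R-1$ sites, where $R=w+4\ell$. Put $k=2\sin(\pi/(2R))$, so that $k\le1/\ell$. By (6),

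$$k(1-v)\le k\|\zeta g\|\le\|\nabla(\zeta g)\|\le\|\nabla g\|+v/\ell.$$

Thus $k\le\|\nabla g\|+2v/\ell$. With $\mathcal E=\sigma^2\|\nabla g\|^2+2Hv^2$, Cauchy–Schwarz gives

$$k^2\le\mathcal E\Big(\frac1{\sigma^2}+\frac2{H\ell^2}\Big).$$

Since $H\ell^2\to\infty$ and $R\to\infty$, it follows that $\mathcal E\ge(1-o(1))\pi^2\sigma^2/R^2$.

Finally, $\|f\|^2\ge1+2Hv^2$, so (5) gives

$$\frac{\|Q^*e^{-\varphi}f\|^2}{\|f\|^2}\le\frac{1-\sigma^2\|\nabla g\|^2}{1+2Hv^2}\le1-\frac{\mathcal E}{1+2H}.$$

Taking adjoints proves (11).

*Step 3: a test function for each value of $\Omega$.* Let $\varphi_{j,i}$ be the penalty of the lane of row $j$ if column $i$ is good, and zero otherwise. For an arbitrary array of bits $y$, define

$$\Psi^\Omega(y)=\sum_{j=2}^{m-1}\ \sum_{\text{blocks }I}\ \min_x\ \sum_{i\in I}\varphi_{j,i}\Big(x+\sum_{i'\in I,\ i'\le i}y_{j,i'}\Big).$$

Here $x$ ranges over $U_j(0),\dots,U_j(0)+T$, a set determined by $\Omega$. Flipping one bit changes $\Psi^\Omega$ by at most $JH/\ell=o(1)$.

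Choosing $x$ to be the true position just before each block shows that

$$\mathrm E^\Omega\,\Psi^\Omega(Y)\le2\delta HmT=o(T^{1/3}).\tag{12}$$

Under $\mathrm E_\rho$, the terms for different rows and blocks are independent. Sum over $x$ and use Cauchy–Schwarz over the endpoints. The factor of $\mathrm E_\rho e^{-\Psi^\Omega}$ belonging to $(j,I)$ is then at most

$$(T+1)\sqrt{J+1}\,\prod_{i\in I}\|e^{-\varphi_{j,i}}Q\|.$$

By (11), the quantity $F^\Omega=-\log\mathrm E_\rho e^{-\Psi^\Omega}$ satisfies

$$F^\Omega\ge(1-o(1))\sum\nolimits'\frac{\pi^2\sigma^2}{2(w_j(i)+4\ell)^2}-O(T^{1/6}\log T).\tag{13}$$

*Step 4: a union bound over the memory.* Apply Lemma 1 to each of these at most $N$ functions, without conditioning on $\Omega$. Take $x=\log(NT)/(\eta\sigma^2)=o(T^{1/3})$. With probability at least $1-1/T$, none of the exceptional events occurs.

Outside a set of values of $\Omega$ of probability at most $T^{-1/2}$, their union has conditional probability at most $T^{-1/2}$. For the remaining values that satisfy (9), Markov's inequality and (12) show that, with conditional probability $1-o(1)$,

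$$Z\le\sqrt T\qquad\text{and}\qquad\sum_sd(q_s)\ge(1-\eta)^2\kappa F^\Omega-o(T^{1/3}).$$

Combining this with (10) and (13) gives

$$\mathrm E^\Omega\min(Z,\sqrt T)\ge(1-o(1))(1-\eta)^2\sum\nolimits'\Big(\frac{\pi^2\kappa\sigma^2}{2(w_j(i)+4\ell)^2}+\frac{\beta w_j(i)}T\Big)-o(T^{1/3}).$$

By (4) with $\nu=3$, each summand is at least $3^{1/3}KT^{-2/3}-4\beta\ell/T$. There are $(1-o(1))(m-2)T$ summands, and $\ell=o(T^{1/3})$. Averaging over $\Omega$ completes the proof of Lemma 2. ∎

### B.3 From rows to the frontier

A watermark may give up on parts of the text. We show that switching between passing and giving up is itself expensive.

Subtract $c_0$ from $c$, so that $c\ge0$. Then $C=c(\rho)$ has a positive limit. Put $L=\lfloor CT/(4\beta)\rfloor$ and

$$P_t=\mathbf 1\{X_t\ge0\},\qquad N_t=\mathbf 1\{-2L\le X_t<0\},\qquad\chi_t=\mathbf 1\{X_t\ge-L\},\qquad f=\langle N_t\rangle.$$

If $\chi$ changes value on an interval, then $X$ visits $-L$ there, and $N=1$ for $L$ consecutive steps starting at that visit. Hence, for each fixed $k$,

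$$\big\langle\mathbf 1\{\chi\text{ is not constant on }[t,t+kT]\}\big\rangle\le\frac{kT+L}L\,f=O(f).\tag{14}$$

Let $\bar c_t$ and $\bar d_t$ be the averages of $c(q_s)$ and $d_c(q_s)$ over $t-T<s\le t$. Let $\Xi_t$ be the sum of $Y_s-q_s$ over the same window. Then

$$\bar c_t=C+\frac\beta T(X_t-\Xi_t)+\bar d_t.$$

Since $\bar c_t\ge(P_t+N_t)\bar c_t$ and $2\beta L/T\le C/2$,

$$\bar c_t\ge CP_t+\frac C2N_t+\chi_t\Big(\bar d_t+\frac\beta TX_t^+\Big)-\frac\beta T(P_t+N_t)\,\Xi_t.\tag{15}$$

We first control the last term. We have $\mathrm E[\chi_{t-T}\Xi_t]=0$ and $\mathrm E\,\Xi_t^2\le T/4$. Moreover,

$$|P_t+N_t-\chi_{t-T}|\le N_t+\mathbf 1\{\chi_t\ne\chi_{t-T}\}.$$

By (14) and Cauchy–Schwarz, the average of the last term in (15) has absolute value $O(\sqrt{f/T})\le Cf/8+O(1/T)$.

Fix a constant $\mu>0$ with $\mu\le C/8$ for all large $T$. Since $\chi_t\mathbf 1\{X_t<0\}\le N_t$, averaging (15) gives

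$$\langle c(q_t)\rangle\ge C\langle P_t\rangle+\frac C4f+G-O(1/T),\tag{16}$$

where

$$G=\Big\langle\chi_t\Big(\bar d_t+\frac\beta TX_t^++\mu\mathbf 1\{X_t<0\}\Big)\Big\rangle.$$

Let $\hat\chi_t$ be the indicator that $\chi=1$ throughout $[t,t+(m+1)T]$, and define $Z_t$ with $d=d_c$. Shift invariance gives

$$\langle\chi_t\bar d_t\rangle=\Big\langle d_c(q_s)\,\frac1T\sum_{u=s}^{s+T-1}\chi_u\Big\rangle.$$

For $t<s\le t+mT$, both $\chi_s$ and the inner average are at least $\hat\chi_t$. Therefore

$$mT\,G\ge\langle\hat\chi_tZ_t\rangle\ge\big\langle\chi_t\min(Z_t,\sqrt T)\big\rangle-\sqrt T\,\langle\chi_t-\hat\chi_t\rangle.$$

As $\chi_t$ is $\mathcal F_t$-measurable, Lemma 2 and (14) yield

$$G\ge(1-o(1))\Big(1-\frac2m\Big)K_*T^{-2/3}\langle\chi_t\rangle-O(f/\sqrt T).$$

For large $T$, the term $Cf/4$ in (16) absorbs the last error. Also $\langle\chi_t\rangle\ge\langle P_t\rangle\ge\mathrm{Pow}$. Since $m$ is arbitrary, restoring $c_0$ proves the lower bound in (2), uniformly in $\Pi$. ∎

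## C. Formal proof of the upper bound

By Section 3.1, it suffices to design the color process of the credited tokens. We treat $\Pi=1$. For general $\Pi$, use that watermark with probability $\Pi$, and OPT at threshold zero otherwise. This takes one extra bit.

### C.1 It suffices to control relative entropy

Let $\mathrm{kl}(q,\rho)$ be the relative entropy between Bernoulli distributions. For a function $d$, write

$$\mathcal L(d)=\langle d(q_t)+\beta(q_t-\rho)\rangle.$$

The cost of a process is $c(\rho)+\mathcal L(d_c)$. Our constructions occasionally request values far from $\rho$, where $d_c$ and $\kappa\,\mathrm{kl}$ differ. The lower bound itself shows that these requests are negligible.

**Lemma 3.** *There is a constant $A_0$, depending only on $c$ and the limit of $\rho$, with the following property. Let $\varepsilon\ge0$. If a color process has no misses and*

$$\mathcal L\big(\kappa\,\mathrm{kl}(\cdot,\rho)\big)\le(K_*+\varepsilon+o(1))T^{-2/3},$$

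*then $\mathcal L(d_c)\le(K_*+A_0\varepsilon+o(1))T^{-2/3}$.*

*Proof.* Without misses, $\langle X_t^+\rangle/T=\langle q_t\rangle-\rho$. Thus $\mathcal L(d)=\langle Z_t\rangle/(mT)$. Lemma 2, with $m$ arbitrary, gives $\mathcal L(d)\ge(K_*-o(1))T^{-2/3}$ for every bounded admissible $d$.

The function $d_c$ is bounded, and it is quadratic near $\rho$. By Pinsker's inequality, there is a fixed $s>0$ with $s\,d_c\le\kappa\,\mathrm{kl}(\cdot,\rho)$ for all large $T$. Put

$$d=(1+s)\,\kappa\,\mathrm{kl}(\cdot,\rho)-s\,d_c.$$

This function is at least $s\kappa\,\mathrm{kl}(\cdot,\rho)$, and it has the same quadratic term at $\rho$ as $d_c$. It is therefore admissible, and

$$s\,\mathcal L(d_c)=(1+s)\,\mathcal L\big(\kappa\,\mathrm{kl}(\cdot,\rho)\big)-\mathcal L(d)\le\big(sK_*+(1+s)\varepsilon+o(1)\big)T^{-2/3}.$$

Take $A_0=1+1/s$. ∎

Both processes below are driven by finite-state chains with periodic transition rules, so their Cesàro means converge. Both have $\langle q_t\rangle=\rho'=(n^*+a)/T$, with $a$ of order $T^{1/3}$. The difference $\mathrm{kl}(q,\rho)-\mathrm{kl}(q,\bar p)$ is affine in $q$ for any $\bar p\in(0,1)$. Its average is therefore at most $\mathrm{kl}(\rho',\rho)=O(T^{-4/3})$, and

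$$\mathcal L\big(\kappa\,\mathrm{kl}(\cdot,\rho)\big)\le\kappa\,\langle\mathrm{kl}(q_t,\bar p)\rangle+\frac{\beta a}T+O(T^{-4/3}).\tag{17}$$

### C.2 The SINE watermark

With $k=\pi/a$, define $\bar p$ by $\bar p\sin(k(1-\rho'))=(1-\bar p)\sin(k\rho')$. Rule (3) reads

$$q_{t+1}=\frac{\bar p\,\mathsf s(U_t+1-\rho')}{z(U_t)},\qquad z(u)=\bar p\,\mathsf s(u+1-\rho')+(1-\bar p)\,\mathsf s(u-\rho').$$

On $[-1,a+1]$ we have $\mathsf s(u)\ge\sin(ku)$. The addition formula and the choice of $\bar p$ give $z(u)\ge\phi\,\mathsf s(u)$ on $(0,a)$, where

$$\phi=\bar p\cos(k(1-\rho'))+(1-\bar p)\cos(k\rho')=1-(1+o(1))\frac{\pi^2\sigma^2}{2a^2}.$$

Consequently,

$$\mathrm{kl}(q_{t+1},\bar p)=\mathrm E[\log\mathsf s(U_{t+1})\mid\mathcal F_t]-\log z(U_t)\le\mathrm E[\log\mathsf s(U_{t+1})\mid\mathcal F_t]-\log\mathsf s(U_t)-\log\phi.$$

The expectations telescope, and $\mathsf s\le1=\mathsf s(U_0)$. Hence $\langle\mathrm{kl}(q_t,\bar p)\rangle\le-\log\phi$.

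Insert this in (17), and choose $a$ as in Section 3.1. By (4) with $\nu=3$, Lemma 3 applies with $K_*=3^{1/3}K$ and $\varepsilon=0$. At any given time the counter has at most $a$ possible values. For large $T$, it and the initial coin therefore fit in $\log_2T$ bits. ∎

### C.3 The BUNDLE watermark

Fix $m$, and let $a$ be the nearest integer to the minimizer of (4) for $\nu=1$. A *bundle* is a string of $mT$ bits arranged in $m$ rows. Let $S^{(j)}(i)$ be the number of ones among the first $i$ bits of row $j$. Put

$$u_j(i)=u_j^*+\frac{S^{(j)}(i)-\rho'i}a,\qquad u_j^*=j-\tfrac12,\qquad\mathcal D=\{0<u_1<\dots<u_m<m\}.$$

Call a bundle *valid* if $u(i)\in\mathcal D$ for all $i$ and $u(T)=u^*$.

In a valid bundle, the window that ends in column $i$ of row $j+1$ has $n^*+a(u_{j+1}(i)-u_j(i))$ ones. If a valid bundle $u'$ follows $u$, a window across their boundary has $n^*+a(m+u_1'(i)-u_m(i))$ ones. Both numbers exceed $n^*$. Any concatenation of valid bundles therefore has no misses, and its green rate is $\rho'$.

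*Step 1: a Brownian estimate.* The function $\det[\sin(\pi ku_j/m)]_{j,k=1}^m$ vanishes on the boundary of $\mathcal D$. It has no zero inside, being a constant multiple of a product of sines and a Vandermonde determinant in the cosines. It is therefore the principal Dirichlet eigenfunction of $-\frac12\sum_j\partial_j^2$ on $\mathcal D$, with eigenvalue

$$\lambda_m=\frac{\pi^2}{2m^2}\sum_{k=1}^mk^2,\qquad\text{so that}\qquad\frac{\lambda_m}m\to\frac{\pi^2}6.$$

Fix a small $\varepsilon>0$, and let $\mathcal B$ be the closed sup-norm ball of radius $\varepsilon$ about $u^*$. By the eigenfunction expansion of the Dirichlet heat kernel, there is a $\tau$ with the following property. From every point of $\mathcal B$, standard Brownian motion stays in $\mathcal D$ until time $\tau$ and ends in the interior of $\mathcal B$ with probability greater than $e^{-(\lambda_m+\varepsilon)\tau}$.

Let $E_h$ be the set of such paths that also satisfy

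$$u_{j+1}(s)>u_j(s')+h\qquad\text{for all }j<m\text{ and }|s-s'|\le h.$$

These sets are open, and as $h\downarrow0$ they increase to the original event. Their probabilities are lower semicontinuous in the starting point. Since $\mathcal B$ is compact, the same strict bound holds for one set $E_h$, with $\tau/h$ an integer, from all starting points in $\mathcal B$.

*Step 2: a set of valid bundles.* Divide the columns into an initial piece, a sequence of *stages*, and a final piece. Each stage consists of $\tau/h$ *cells* of $\lfloor ha^2/\sigma^2\rfloor$ columns. The final piece has $\lceil\varepsilon a/\min(\rho',1-\rho')\rceil$ columns. The initial piece is the remainder, and is shorter than a stage.

Let $\mathcal A$ be the set of bundles that satisfy three conditions:

1. $0<u_j(i)<m$ for all $i$ and $j$, and $u(T)=u^*$.
2. $|u_j(i)-u_j^*|<1/2$ on the initial and final pieces.
3. On each cell and for each $j<m$, the minimum of $u_{j+1}$ exceeds the maximum of $u_j$ rounded up to a multiple of $h$.

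Every bundle in $\mathcal A$ is valid. We bound the probability of $\mathcal A$ under i.i.d. Bernoulli($\rho'$) bits, one piece at a time.

By Donsker's theorem, $u$ stays in $\mathcal B$ on the initial piece with probability bounded away from zero.

Consider a stage, with time rescaled to $[0,\tau]$. By Donsker's theorem, the openness of $E_h$ and the compactness of $\mathcal B$, for large $T$ the interpolated path from any point of $\mathcal B$ lies in $E_h$ with probability at least $e^{-(\lambda_m+\varepsilon)\tau}$. This event implies condition 3 on the stage, and it returns the path to $\mathcal B$. There are $(1+o(1))\sigma^2T/(\tau a^2)$ stages.

From any reachable point of $\mathcal B$, the final piece is long enough for some choice of bits to give $u(T)=u^*$. Such a choice has probability $e^{-O(m\varepsilon a)}$. It moves each coordinate by $O(\varepsilon)$, so condition 2 holds when $\varepsilon$ is small.

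Altogether,

$$-\frac1{mT}\log\mathrm P_{\rho'}[\mathcal A]\le\frac{\lambda_m}m\cdot\frac{\sigma^2}{a^2}+\big(O(\varepsilon)+o(1)\big)T^{-2/3},\tag{18}$$

where the constant in $O(\varepsilon)$ depends on neither $m$ nor $\varepsilon$.

*Step 3: the controller.* Generate independent bundles from $\mathrm P_{\rho'}[\,\cdot\mid\mathcal A]$, one bit at a time in reading order. By the chain rule for relative entropy, $\langle\mathrm{kl}(q_t,\rho')\rangle$ equals the left side of (18).

The set of completions in $\mathcal A$ of a possible prefix is determined by the position, the count in the current row, and the rounded cell maxima of the previous row and of the current row so far. These data therefore determine $q_t$. A row has $O(T^{1/3})$ cells, and each rounded maximum takes at most $m/h+1$ values. For fixed $m$ and $\varepsilon$, the controller thus needs $O(T^{1/3})$ bits. It is available for all large $T$ whenever $b/T^{1/3}\to\infty$.

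Each request is a ratio of two completion probabilities. Both can be computed column by column, tracking the position and the running cell extremes of each row, in $T^{O(m)}$ arithmetic operations.

Finally, combine (17), (18) and (4). Taking $m$ large and $\varepsilon$ small makes $\limsup_T T^{2/3}\mathcal L(\kappa\,\mathrm{kl}(\cdot,\rho))$ exceed $K$ by as little as we wish. Lemma 3, with $K_*=K$, transfers this bound to the perplexity cost. This completes the proof of Theorem 1. ∎
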